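# A Short Proof of the Sample Complexity Bounds for Nonoverlapping Threshold Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a nonoverlapping neural network no node feeds more than one other node. Schmitt showed that the class of such networks with threshold gates and $n$ inputs has Vapnik-Chervonenkis dimension $\Theta(n\log n)$, and gave explicit constants. We give a short, self-contained proof of this theorem. The upper bound comes from a single induction on the number of leaves. It needs neither a count of architectures nor a bound for general threshold networks, and it lowers the leading constant from 4 to 3, or to 2 for binary inputs. For the lower bound we keep Schmitt's construction and shorten its verification.

**Keywords:** Nonoverlapping networks, threshold formulas, Vapnik-Chervonenkis dimension, Kraft inequality

## 1 Introduction

The number of examples needed to learn a class of functions is governed by its Vapnik-Chervonenkis (VC) dimension (Blumer et al., 1989). For neural networks this dimension is usually studied with the architecture held fixed. Here the learner may choose the architecture as well, provided it is a tree. Both the wiring and the weights must then be accounted for.

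For a fixed architecture of threshold gates, one bounds the number of dichotomies by multiplying the bounds for the single gates (Baum and Haussler, 1989). For the class of all nonoverlapping threshold networks on $n$ inputs, (Hancock et al., 1994) bounded the number of architectures by $(4n)^{n-1}$ and the VC dimension by $13n\log(2en)+4n\log\log(4n)$. The order of growth was settled by (Schmitt, 1999), whose theorem has two parts:

- Networks of depth two with a disjunction as output gate shatter $mk$ points of $\{0,1\}^{m+2^k}$. Hence the VC dimension is $\Omega(n\log n)$.
- The VC dimension of the whole class is at most $6n\log(\sqrt3\,n)$ for $n\ge16e$. For each $\varepsilon>0$ it is at most $4(1+\varepsilon)n\log(\sqrt{2(1+\varepsilon)}\,n)$ when $n$ is large.

Most of the work lies in the second part. Its proof combines the count of architectures from (Hancock et al., 1994), a normal form that separates off the lowest level of gates, and a theorem of (Shawe-Taylor, 1995) on threshold networks with equivalences.

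We replace these steps by one induction. Each function on the sample receives a mass that decays exponentially with the number of leaves needed to compute it. A look at the output gate shows that the total mass stays bounded, so only few functions can be computed with few leaves. The only geometric ingredient is the classical bound for a single gate (Schläfli, 1901; Cover, 1965), whose proof we include.

Sums of this kind are familiar from the inequality of (Kraft, 1949) and from generating functions for trees (Flajolet and Sedgewick, 2009). Our contribution is a choice of mass that makes every threshold gate cost the same factor, whatever its in-degree and whether its arguments are real or binary. In related work, (Chen et al., 2018) count Boolean threshold formulas by first fixing the tree, and (Leboeuf et al., 2020) use a recursion at the root to bound the VC dimension of decision trees of a given shape.

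Section 2 fixes the notation. Section 3 proves the lower bound. The construction there is Schmitt's, and only the bookkeeping is simplified. Section 4 contains the new proof of the upper bounds.

## 2 Basic Definitions

A *threshold gate* of in-degree $d\ge1$ maps $z\in\mathbb R^d$ to $\operatorname{sign}(w\cdot z-t)$. Here $w\in\mathbb R^d$ and $t\in\mathbb R$ are arbitrary, and $\operatorname{sign}(u)$ is 1 for $u\ge0$ and 0 otherwise. A *sigmoidal gate* uses $\sigma(u)=1/(1+e^{-u})$ in place of sign. The value of a sigmoidal output gate is made binary by comparison with $1/2$.

A *formula* is a rooted tree with variables from $x_1,\dots,x_n$ at the leaves and threshold gates at the other nodes. Its value is that of the root, and a single variable counts as a formula. A *nonoverlapping threshold network on $n$ inputs* is a formula whose root is a gate and in which each variable occurs once. Its *depth* is the height of the tree. Nonoverlapping sigmoidal networks are defined likewise.

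A *dichotomy* of a finite set $S\subseteq\mathbb R^n$ is a function $S\to\{0,1\}$. A class of networks *shatters* $S$ if its members compute all $2^{|S|}$ dichotomies. Its *VC dimension* is the supremum of the sizes of the sets it shatters. Logarithms are to base 2.

## 3 Lower Bounds for Threshold and Sigmoidal Networks

We write a dichotomy as a matrix and read its $i$-th row as the name of the gate to which input $i$ is connected.

**Theorem 1** (Schmitt, 1999) *Let $m,k\ge1$. Depth-two nonoverlapping threshold networks whose output gate is a disjunction shatter a set of $mk$ points in $\{0,1\}^{m+2^k}$.*

**Proof.** Name the inputs $x_1,\dots,x_m$ and $y_a$ for $a\in\{0,1\}^k$. For $i\le m$ and $j\le k$ let $p_{ij}$ be the point where $x$ is the $i$-th unit vector and $y_a=a_j$ for all $a$. A dichotomy of these $mk$ distinct points is a binary matrix $(B_{ij})$, with rows $B_1,\dots,B_m$. It is computed by the nonoverlapping network

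$$\bigvee_{a\in\{0,1\}^k}\operatorname{sign}(u_a-2),\qquad\text{where}\quad u_a=y_a+\sum_{i:\,B_i=a}x_i .$$

Indeed, at $p_{ij}$ only the sum with $a=B_i$ can reach 2, and its value is $B_{ij}+1$. $\square$

**Corollary 2** *For $n\ge4$ the networks of Theorem 1 shatter a subset of $\{0,1\}^n$ of size at least $n(\log n-\log\log n-2)$. So do depth-two nonoverlapping sigmoidal networks.*

**Proof.** Take $k=\lfloor\log(n/\log n)\rfloor$ and $m=n-2^k$. Then $mk\ge nk-nk/\log n\ge n(k-1)$, which gives the stated size.

For sigmoidal networks let hidden gate $a$ compute $\sigma((k+1)(2u_a-3))$. This exceeds $1/2$ if $u_a=2$ and is less than $2^{-k-1}$ if $u_a\le1$. An output gate with unit weights and threshold $1/2$ therefore reproduces the disjunction. $\square$

## 4 Upper Bounds for Threshold Networks

Fix a set $S\subseteq\mathbb R^n$ of size $m\ge1$ on which each variable takes at most $q$ values. We can always take $q=m$, and for binary inputs we can take $q=2$. All functions in this section are functions on $S$.

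For real-valued $f_1,\dots,f_d$ let $T(f_1,\dots,f_d)$ be the set of all functions $\operatorname{sign}(w_1f_1+\dots+w_df_d-t)$. This set contains both constants. Since $S$ is finite, it is also closed under $f\mapsto1-f$.

**Lemma 3** $\;|T(f_1,\dots,f_d)|\le2m^{d-1}\,|f_1(S)|\cdots|f_d(S)|$.

**Proof.** Suppose the vector $(f_1,\dots,f_d)$ takes $M$ distinct values $z$ on $S$. Since $M\le m$ and $M\le|f_1(S)|\cdots|f_d(S)|$, it suffices to prove the classical bound $2M^d$.

By lowering $t$ slightly we may assume that $(w,t)$ lies on none of the $M$ hyperplanes $w\cdot z=t$. The function is then determined by the region of $\mathbb R^{d+1}$ that contains $(w,t)$. We claim that at most $M$ hyperplanes through the origin of $\mathbb R^{d+1}$ create at most $2M^d$ regions. This is clear if $M=1$ or $d=0$. Otherwise, the last hyperplane adds one region for each piece into which the others cut it. By induction there are at most

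$$2(M-1)^d+2(M-1)^{d-1}=2M(M-1)^{d-1}\le2M^d$$

regions. $\square$

**Theorem 4** *Nonoverlapping threshold networks on $n$ inputs compute at most $(90nqm)^n$ dichotomies of $S$.*

**Proof.** Put $K=90nqm$. For a function $f$ computed by some formula, let $\ell(f)$ be the least number of leaves in such a formula. Define the *mass* of $f$ as

$$\mu(f)=m\,|f(S)|\,K^{-\ell(f)} .$$

Say that $f$ *arises from* $(f_1,\dots,f_d)$ if $f\in T(f_1,\dots,f_d)$ and $\ell(f)\ge\ell(f_1)+\dots+\ell(f_d)$. Such an $f$ takes at most two values. By Lemma 3, the functions arising from a given tuple have total mass at most

$$2m^{d-1}\prod_i|f_i(S)|\;\cdot\;2m\prod_iK^{-\ell(f_i)}\;=\;4\,\mu(f_1)\cdots\mu(f_d). \tag{1}$$

Given $f$, take a formula for it with $\ell(f)$ leaves and, subject to this, with fewest gates. The root cannot have a gate as its only predecessor. If it did, it would copy that gate, negate it, or be constant, and the two gates could be merged. So if $\ell(f)=1$, then $f$ is a variable or arises from a variable. If $\ell(f)>1$, then $f$ arises from the $d\ge2$ functions that enter the root, and each of these has smaller $\ell$.

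Let $W_s$ be the total mass of the functions with $\ell(f)\le s$. The variables have total mass at most $nmq/K=1/90$, so (1) gives $W_1\le(1+4)/90=1/18$. If $W_s\le1/9$, then summing (1) over all tuples of at least two functions with $\ell\le s$ gives

$$W_{s+1}\le W_1+4\sum_{d\ge2}W_s^{\,d}\le\frac1{18}+\frac4{72}=\frac19 .$$

Hence $W_n\le1/9$. Every function computed by a nonoverlapping network contributes at least $K^{-n}$ to $W_n$, so there are at most $K^n$ of them. $\square$

The proof in (Schmitt, 1999) assumes that each input first passes through a gate of in-degree one. This is harmless for binary inputs, but for real inputs it excludes functions such as $\operatorname{sign}(x_1-x_2)$ on $\{1,2,3\}^2$. Theorem 4 needs no such assumption.

**Corollary 5** *For $n\ge32$ the VC dimension of the class of nonoverlapping threshold networks on $n$ inputs is at most $5n\log(3n)$. It is also at most $3n\log n+O(n\log\log n)$, and at most $2n\log n+O(n\log\log n)$ for binary inputs.*

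**Proof.** If $S$ is shattered, Theorem 4 gives

$$m\le n\log(90nqm). \tag{2}$$

Take $q=m$. For $m=n^2$, inequality (2) says $2^n/n^5\le90$. This is false, since the ratio is 128 at $n=32$ and increases from there. Subsets of shattered sets are shattered, so every shattered set has $m<n^2$. Now (2) yields $m\le n\log(90n^5)\le5n\log(3n)$. Inserting this into the right side of (2), with $q=m$ or $q=2$, gives the other two bounds. $\square$

Both upper bounds of (Schmitt, 1999) follow. The first holds because $32<16e$ and $(3n)^5\le(\sqrt3\,n)^6$ for $n\ge9$. The second holds because $3n\log n+O(n\log\log n)\le4n\log n$ for large $n$. Together with Corollary 2 we obtain the tight bound.

**Corollary 6** *Nonoverlapping threshold networks on $n$ inputs form a class of VC dimension $\Theta(n\log n)$. This remains true if the depth is two, with or without a disjunction as output gate, and in each case for real as well as binary inputs.*

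## 5 Conclusions

The upper bound for nonoverlapping threshold networks follows from the bound for one gate and a geometric series. The argument counts functions directly, so architectures never have to be enumerated. Nor does it use that the leaves carry distinct variables: it shows that formulas with at most $s$ leaves compute at most $(90nqm)^s$ dichotomies of $S$.

Up to terms of lower order, the VC dimension lies between $n\log n$ and $3n\log n$ for real inputs, and between $n\log n$ and $2n\log n$ for binary inputs. We leave the exact constants open. For sigmoidal networks the method gives no upper bound, since a hidden sigmoidal gate can compute infinitely many functions on a finite sample.
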